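# Optimal (0,1)-Matrix Completion with Majorization Ordered Objectives: Unequal Row Weights and Arbitrary Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mo, Chen, You, and Qiu proved that the flattest load profile produced by a $(0,1)$-matrix with given row sums is unique up to rearrangement, and that valley filling finds it. Their rows have equal weights and no prescribed zeros. We remove both restrictions and determine when the theorem survives. Two explicit conditions on the weights and the pattern guarantee essential uniqueness for all base vectors and row sums. They are also necessary when every row has at least three free positions. Under these conditions, a valley-filling algorithm generates exactly the optimal objective values, although the attainable set need not be M-convex. For arbitrary weights, $n$ columns, and no prescribed zeros, we show that valley filling is optimal under weak majorization up to the factor $\frac32-\frac1{2n}$ for a nonnegative base vector and $\frac43-\frac1{3n}$ for the zero base vector. Both factors are attained for every $n$.

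## I. Introduction

Gale [1] and Ryser [2] used majorization to decide whether a $(0,1)$-matrix with given line sums exists. Mo, Chen, You, and Qiu [3] used the same order to compare such matrices. For a nonnegative integer vector $\mathbf b$, they minimize $\mathbf b+A'\mathbf 1$ under majorization over all $(0,1)$-matrices $A$ with given row sums. Their main theorem says that all optimal objective values are rearrangements of one another. They also show that these values are the outputs of an $\mathcal O(mn)$ valley-filling algorithm [3, Theorems 1, 3, and 4].

In their electric vehicle (EV) application, every EV charges at the same rate and is present throughout the horizon. The second assumption can be removed with the theory of M-convex sets [4]–[6]. Removing the first can destroy the theorem. Take base loads $[0~2~5]'$ and three EVs with rates $6,4,4$, each needing one slot. Both $[8~8~5]'$ and $[6~6~9]'$ are attainable, but no attainable profile is majorized by both.

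We therefore ask which combinations of rates and patterns preserve the theorem, and what remains true for other rates. Our contributions are as follows.

▷ In Section IV, we characterize the rates and patterns for which the optimal objective value is always essentially unique (Theorem 1). The necessity part assumes three free positions per row.

▷ In Section V, we give an algorithm whose outputs are exactly the optimal objective values for these rates and patterns (Theorem 2). The $\mathcal O(mn)$ complexity is retained for staircase and, more generally, laminar patterns.

▷ In Section VI, we determine the exact worst-case loss of valley filling for arbitrary rates (Theorem 3).

Section II reviews earlier work, and Section III states the problems. The theorems are proved in the Appendix.

*Notation.* We write $\underline n=\{1,\dots,n\}$ and $s^+=\max\{s,0\}$. A prime denotes transposition, and $\mathbf a_{i\bullet}$ is row $i$ of $A$. The indicator vector of a set $J$ is $\mathbf 1_J$, and $\mathbf e_j=\mathbf 1_{\{j\}}$. The nonincreasing and nondecreasing rearrangements of $\mathbf x$ are $\mathbf x^\downarrow$ and $\mathbf x^\uparrow$, and its $k$th largest element is $x_{[k]}$. For a set $P$ of rows, $w(P)=\sum_{i\in P}w_i$.

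## II. Related Works and Preliminaries

### A. Least Majorized Elements

An M-convex set, that is, the set of integer points of an integral base polyhedron, has a least element under majorization. See Tamir [4] and Frank and Murota [5], [6, Theorem 2.4]. This covers unit rates with an integer base vector and any pattern, including the semi-matchings of [7]. Schoot Uiterkamp [8] studies converse statements for convex sets.

These results do not cover unequal rates, because the attainable set can have holes. For example, two one-slot EVs with rates $3$ and $1$ produce $[3~1~0]'$ and $[1~3~0]'$, but not $[2~2~0]'$. From this literature we use the alternating-path argument for rows of a single rate (Lemma 2).

### B. Scheduling with Unequal Sizes

When all row sums equal one, valley filling in order of decreasing rate is the longest-processing-time (LPT) rule. Its ratio for the largest load is $\frac43-\frac1{3n}$ by Graham [9], and $\frac32-\frac1{2n}$ with initial loads by Lee [10]. Without initial loads, Azar and Taub [11] obtained one schedule within a factor $1.388$ for all $\ell_p$ norms. For weak majorization, Wan [12] proved the factor $\frac32$, and $\sqrt5-1$ for three machines.

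Two of our tools have precedents for unit row sums. Lemma 4 extends an exchange argument in [12]. The comparison of two LPT runs, used to reduce to an instance without overflow, appears in the analysis of early work in [13].

Divisible sizes are known to make greedy packing exact [14]. The weaker subset-sum property in Lemma 1 is the homogeneity property of weighted majority games, and its recursive verification is familiar there [15].

### C. Majorization

We write $\mathbf x\prec_w\mathbf y$ if $\sum_{j\le k}x_{[j]}\le\sum_{j\le k}y_{[j]}$ for all $k\in\underline n$. We write $\mathbf x\prec\mathbf y$ if, in addition, the total sums agree. Two vectors are *equivalent* if they are rearrangements of each other.

An element of a set is *least* if every element majorizes it. It is *minimal* if every element that it majorizes is equivalent to it. A nonempty finite set has a least element exactly when all its minimal elements are equivalent. Following [3], we call this *essential uniqueness*.

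Put $G_s(\mathbf x)=\sum_j(x_j-s)^+$. We use the following standard facts [16].

- **(F1)** If $0\le\delta\le x_p-x_q$, then $\mathbf x-\delta\mathbf e_p+\delta\mathbf e_q\prec\mathbf x$. This transfer lowers $\|\mathbf x\|_2^2$ by $2\delta(x_p-x_q-\delta)$.
- **(F2)** If $\mathbf x\prec\mathbf y$, then $-\mathbf x\prec-\mathbf y$ and $G_s(\mathbf x)\le G_s(\mathbf y)$ for all $s$.
- **(F3)** $\sum_{j\le k}x_{[j]}\le ks+G_s(\mathbf x)$ for all $s$, with equality at $s=x_{[k]}$.
- **(F4)** $\|\mathbf x^\downarrow-\mathbf y^\downarrow\|_1\le\|\mathbf x-\mathbf y\|_1$.

## III. Problem Formulation

There are $m$ EVs and $n$ slots. EV $i$ has a real *rate* $w_i>0$ and an arbitrary *window* $S_i\subseteq\underline n$ of usable slots. It must be charged in $r_i\in\{0,\dots,|S_i|\}$ of them. We call $\mathcal S=(S_1,\dots,S_m)$ the *pattern*. The possible schedules form the set

$$\mathcal A=\{A\in\{0,1\}^{m\times n}\mid \|\mathbf a_{i\bullet}\|_1=r_i\text{ for all }i,\ a_{ij}=0\text{ for }j\notin S_i\}.$$

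For a base vector $\mathbf b\in\mathbb R^n$, the valley-filling problem is

$$\underset{A\in\mathcal A}{\text{minimize}_\prec}\quad \mathbf v(A)=\mathbf b+A'\mathbf w. \tag{1}$$

For a ceiling vector $\mathbf c\in\mathbb R^n$, the peak-shaving problem is

$$\underset{A\in\mathcal A}{\text{minimize}_\prec}\quad \mathbf c-A'\mathbf w\qquad\text{subject to } A'\mathbf w\le\mathbf c. \tag{2}$$

The optimal objective values are the minimal attainable ones. Let $\mathcal V=\{\mathbf v(A)\mid A\in\mathcal A\}$. The two basic problems of [3] are the case of nonnegative integer data with $\mathbf w=\mathbf 1$ and all $S_i=\underline n$.

**Proposition 1.** *Let $\mathbf b=-\mathbf c$, and suppose that $\mathcal V$ has a least element $\mathbf v$. Then Problem (2) is feasible if and only if $\mathbf v\le\mathbf 0$. In that case, its optimal objective values are the negatives of the least elements of $\mathcal V$.*

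Indeed, the constraint in (2) says that the largest element of $\mathbf v(A)$ is nonpositive, and every least element of $\mathcal V$ minimizes this quantity. The rest follows from (F2).

## IV. Uniqueness of Optimal Objective Values

### A. Compatible Rates and Patterns

For each row $i$, collect the lighter rows that share a slot with it:

$$L_i=\{k\in\underline m\mid w_k<w_i,\ S_k\cap S_i\ne\emptyset\}.$$

**Definition 1.** The pair $(\mathbf w,\mathcal S)$ is *compatible* if the following hold for every row $i$.

- **(C1)** $S_i\subseteq S_k$ for all $k\in L_i$.
- **(C2)** Either $w(L_i)<w_i$, or the rates of the rows in $L_i$, listed in nonincreasing order, have a leading partial sum equal to $w_i$.

Both conditions can be checked in polynomial time. Rows of equal rate may overlap in any way.

**Theorem 1.**

1. *If $(\mathbf w,\mathcal S)$ is compatible, then $\mathcal V$ has a least element for every $\mathbf b\in\mathbb R^n$ and every $\mathbf r$. Hence the optimal objective value of Problem (1) is essentially unique. So is that of Problem (2), whenever it is feasible.*
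2. *If $(\mathbf w,\mathcal S)$ is not compatible and $|S_i|\ge3$ for all $i$, then there are $\mathbf b,\mathbf c\ge\mathbf 0$ and $\mathbf r\in\{0,1\}^m$ for which each of Problems (1) and (2) has two nonequivalent optimal objective values.*

The proof is in Appendix C. With equal rates, every $L_i$ is empty, so part 1 contains [3, Theorem 1]. Some size assumption is needed in part 2, because any two vectors in $\mathbb R^2$ with the same sum are comparable.

### B. Matrices without Prescribed Zeros

**Corollary 1.** *Let $n\ge3$, all $S_i=\underline n$, and $w_1\ge\dots\ge w_m$. Essential uniqueness holds for all $\mathbf b$ and $\mathbf r$ if and only if, for every $i$,*

$$w_i>w_{i+1}+\dots+w_m\quad\text{or}\quad w_i=w_{i+1}+\dots+w_l\ \text{ for some }l>i. \tag{3}$$

Here (C1) is automatic. Condition (3) is trivial if $w_i=w_{i+1}$. For the last row of each rate, it is exactly (C2) for the rows of that rate. This proves the corollary.

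**Example 1.** Condition (3) holds if each rate is an integer multiple of the next. It also holds for superincreasing rates such as $[11~5~3~1]'$ and for Fibonacci rates such as $[13~8~5~3~2]'$.

It fails for one row of rate $\lambda$ followed by $\lceil\lambda/\mu\rceil$ rows of rate $\mu<\lambda$, unless $\lambda/\mu$ is an integer. Thus a finite set of charger ratings guarantees essential uniqueness for *every* fleet exactly when the ratings form a divisibility chain.

## V. "Peak-Shaving" and "Valley-Filling" Solutions

The algorithm fixes the rows in blocks, heavier rows first.

**Definition 2.** An ordered partition $B_1,\dots,B_h$ of the rows is *admissible* if:

- the rows in each block have a common rate;
- these rates are nonincreasing;
- whenever row $i$ lies in an earlier block than row $k$, either $S_i\cap S_k=\emptyset$ or $S_i\subseteq S_k$.

Under (C1), grouping the rows by rate gives an admissible partition. Suppose that the pattern is also *laminar*, meaning that any two windows are nested or disjoint. Then single-row blocks are admissible: sort by nonincreasing rate, and break ties by nondecreasing window size.

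> **Algorithm 1: Valley filling by blocks**
>
> **Input:** $\mathbf b,\mathbf r,\mathbf w,\mathcal S$, and an admissible partition $B_1,\dots,B_h$.
>
> 1. Set $\mathbf u^{(0)}=\mathbf b$.
> 2. For $\ell=1,\dots,h$, choose any feasible rows $\mathbf a_{i\bullet}$, $i\in B_\ell$, that minimize the Euclidean norm of $\mathbf u^{(\ell)}=\mathbf u^{(\ell-1)}+\sum_{i\in B_\ell}w_i\mathbf a_{i\bullet}'$.
>
> **Output:** $A$ and $\mathbf u^{(h)}$.

For a block $\{i\}$, Step 2 places the ones at $r_i$ smallest elements of $\mathbf u^{(\ell-1)}$ within $S_i$. With $\mathbf b=-\mathbf c$, it shaves the largest remaining supplies.

**Theorem 2.** *Let $(\mathbf w,\mathcal S)$ be compatible, and fix any admissible partition. The vectors that Algorithm 1 can output are exactly the least elements of $\mathcal V$. Each block requires one minimum-cost flow computation. For a laminar pattern with single-row blocks, the algorithm takes $\mathcal O(mn)$ operations after the rows are sorted.*

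The proof is in Appendix B. By Proposition 1, the algorithm also solves Problem (2) or detects its infeasibility.

**Example 2.** Take full windows, $\mathbf w=[8~5~3~2]'$, $\mathbf r=[1~2~1~2]'$, and $\mathbf b=[0~1~4]'$. The algorithm gives

$$[0~1~4]'\Rightarrow[8~1~4]'\Rightarrow[8~6~9]'\Rightarrow[8~9~9]'\Rightarrow[10~11~9]'\text{ or }[10~9~11]'.$$

By Theorem 2, the last two vectors are the only optimal objective values.

## VI. Generalization and Comparative Analysis

### A. Arbitrary Rates

Without (3), a least element may not exist. Finding a minimal element is NP-hard for general rates, since the case $n=2$ contains the partition problem. Valley filling nevertheless approximates all leading partial sums at once.

**Theorem 3.** *Let all $S_i=\underline n$ and $w_1\ge\dots\ge w_m>0$. Let $\mathbf y$ be any output of Algorithm 1 with blocks $\{1\},\dots,\{m\}$. For every $\mathbf z\in\mathcal V$, the following hold.*

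1. *If $\mathbf b\ge\mathbf 0$, then $\mathbf y\prec_w\left(\frac32-\frac1{2n}\right)\mathbf z$.*
2. *If $\mathbf b=\mathbf 0$, then $\mathbf y\prec_w\left(\frac43-\frac1{3n}\right)\mathbf z$.*
3. *For any $\mathbf b\in\mathbb R^n$, we have $\mathbf y\prec_w\mathbf z+\left(1-\frac1n\right)w_1\mathbf 1$.*

*The factors in parts 1 and 2 cannot be lowered for any $n$.*

The proof is in Appendix D.

### B. Comparison

Weak majorization of nonnegative vectors implies the corresponding inequality for every monotone symmetric norm [16]. Parts 1 and 2 therefore extend the largest-load bounds of Lee and Graham to all such norms simultaneously and to arbitrary row sums, with the same constants.

Even for $\mathbf r=\mathbf 1$ and $\mathbf b=\mathbf 0$, the factor is below the $1.388$ of [11] and the $\frac32$ of [12]. For $n=3$, it equals $\frac{11}{9}<\sqrt5-1$.

Part 3 applies to peak shaving. If Problem (2) is feasible, the greedy matrix exceeds no ceiling by more than $(1-\frac1n)w_1$.

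## VII. Conclusions

For windows of at least three slots, essential uniqueness holds on all instances precisely when the rates and the pattern are compatible. Valley filling by blocks then finds all optimal objective values. For arbitrary rates and full windows, we have found its exact worst-case factors.

These factors are tight for this algorithm, and we do not claim that they are the best achievable by any method. Finding the best achievable factors, and extending Theorem 3 to incompatible patterns, are left open.

## Appendix

### A. Useful Lemmas

In Lemmas 1–3, the pair $(\mathbf w,\mathcal S)$ is compatible.

**Lemma 1.** *If $P\subseteq L_i$ and $w(P)\ge w_i$, then some subset of $P$ has total rate exactly $w_i$.*

*Proof.* Assume inductively that the claim holds for all rows lighter than $i$. By (C2), there is a set $B$ of heaviest rows of $L_i$ with $w(B)=w_i$. Write $B\setminus P=\{k_1,\dots,k_s\}$ and $R=P\setminus B$. Then $w(R)\ge w_{k_1}+\dots+w_{k_s}$.

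We choose disjoint sets $R_1,\dots,R_s\subseteq R$ with $w(R_\ell)=w_{k_\ell}$, one at a time. At step $\ell$, the unused part of $R$ has total rate at least $w_{k_\ell}$, and each of its rows has rate at most $w_{k_\ell}$. By (C1), their windows and $S_{k_\ell}$ all contain the nonempty set $S_i$. If an unused row has rate $w_{k_\ell}$, take that row. Otherwise the unused part lies in $L_{k_\ell}$, and the induction hypothesis supplies $R_\ell$.

The set $(P\cap B)\cup R_1\cup\dots\cup R_s$ has total rate $w(B)=w_i$. ∎

Fix an admissible partition, and let $\beta$ be the rate of $B_1$. The *first load* of $A\in\mathcal A$ is $\mathbf b+\beta\sum_{i\in B_1}\mathbf a_{i\bullet}'$. Two distinct columns $p,q$ are *linked* if there are rows $i_1,\dots,i_s\in B_1$ such that $p\in S_{i_1}$, $q\in S_{i_s}$, and consecutive windows intersect.

**Lemma 2.** *Let $\mathbf u\ne\mathbf u^*$ be first loads, where $\mathbf u^*$ has minimum Euclidean norm. There are linked columns $p,q$ such that $\mathbf u-\beta\mathbf e_p+\beta\mathbf e_q$ is a first load and*

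$$u_p\ge u_p^*+\beta,\qquad u_q\le u_q^*-\beta,\qquad u_p-u_q\ge\beta.$$

*If $\mathbf u^*$ is a minimizer nearest to $\mathbf u$ in the $1$-norm, then $u_p-u_q>\beta$.*

*Proof.* Let $A$ and $A^*$ have first loads $\mathbf u$ and $\mathbf u^*$. For $i\in B_1$, draw an arc from column $j$ to row $i$ if $a_{ij}>a_{ij}^*$. Draw the reverse arc if $a_{ij}<a_{ij}^*$. Each row has equal in-degree and out-degree. At column $j$, out-degree minus in-degree is $(u_j-u_j^*)/\beta$.

There is therefore a directed path from a column $p$ with $u_p\ge u_p^*+\beta$ to a column $q$ with $u_q\le u_q^*-\beta$. These columns are linked. Flipping the entries along the path preserves the row sums and the pattern. In $A$, it gives the first load $\mathbf u-\beta\mathbf e_p+\beta\mathbf e_q$. In $A^*$, it gives $\mathbf u^*+\beta\mathbf e_p-\beta\mathbf e_q$.

Minimality of $\mathbf u^*$ yields $2\beta(u_p^*-u_q^*+\beta)\ge0$. Hence

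$$u_p-u_q\ge u_p^*-u_q^*+2\beta\ge\beta.$$

If $u_p-u_q=\beta$, then $u_p^*-u_q^*+\beta=0$. In that case $\mathbf u^*+\beta\mathbf e_p-\beta\mathbf e_q$ is a minimizer nearer to $\mathbf u$, which proves the last assertion. ∎

The next lemma shows that the later rows can always accommodate such a transfer.

**Lemma 3.** *Let $A\in\mathcal A$ have first load $\mathbf u$, and let $p,q$ be as in Lemma 2. Some $\tilde A\in\mathcal A$ has first load $\mathbf u-\beta\mathbf e_p+\beta\mathbf e_q$ and satisfies $\mathbf v(\tilde A)\prec\mathbf v(A)$. If $u_p-u_q>\beta$, then moreover either $\mathbf v(\tilde A)=\mathbf v(A)$ or $\|\mathbf v(\tilde A)\|_2<\|\mathbf v(A)\|_2$.*

*Proof.* Write $\mathbf v=\mathbf v(A)$, and change the rows of $B_1$ to obtain the required first load. Let

$$P=\{k\notin B_1\mid a_{kq}=1,\ a_{kp}=0\},$$

and let $i_1,\dots,i_s$ link $p$ and $q$. For $k\in P$, the window $S_k$ meets $S_{i_s}$, so it contains $S_{i_s}$ by admissibility. It then meets and contains $S_{i_{s-1}},\dots,S_{i_1}$ in turn. Thus $p\in S_k$, and the one in row $k$ may be moved from $q$ to $p$.

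Suppose that $w(P)\ge\beta$. Either $P$ contains a row of rate $\beta$, or $P\subseteq L_{i_s}$ and Lemma 1 applies. In both cases, a subset of $P$ has total rate $\beta$. Moving its ones from $q$ to $p$ restores the objective value $\mathbf v$.

Suppose that $w(P)<\beta$. Move the ones of all rows in $P$ from $q$ to $p$. The new objective value is $\mathbf v-\delta\mathbf e_p+\delta\mathbf e_q$, where $\delta=\beta-w(P)>0$. Also,

$$v_p-v_q\ge u_p-u_q-w(P)\ge\delta,$$

and the last inequality is strict if $u_p-u_q>\beta$. Now apply (F1). ∎

### B. Proof of Theorem 2

We use induction on the number of blocks, the case of no blocks being trivial. Deleting $B_1$ does not change $L_i$ for any remaining row. The remaining instance is therefore compatible, and its partition is admissible.

*Every output is least.* Let $A^*$ be an output, with first load $\mathbf u^*$, and take any $A\in\mathcal A$. Apply Lemmas 2 and 3 repeatedly. Each application reduces the $1$-norm distance from the first load to $\mathbf u^*$ by $2\beta$. We reach a matrix $\hat A$ with first load $\mathbf u^*$ and $\mathbf v(\hat A)\prec\mathbf v(A)$. The induction hypothesis, with base vector $\mathbf u^*$, gives $\mathbf v(A^*)\prec\mathbf v(\hat A)$.

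*Every least element is an output.* Let $\mathbf v$ be least. Among the matrices with objective value $\mathbf v$, choose $A$ whose first load $\mathbf u$ has the smallest Euclidean norm.

Suppose that $\mathbf u$ does not have minimum norm among all first loads. The strict cases of Lemmas 2 and 3 give a matrix $\tilde A$ whose first load has smaller norm, by (F1), and with $\mathbf v(\tilde A)\prec\mathbf v$. Since $\mathbf v$ is least, the two objective values have equal norms. Lemma 3 then forces $\mathbf v(\tilde A)=\mathbf v$, contrary to the choice of $A$.

Hence the algorithm may choose $\mathbf u^{(1)}=\mathbf u$. The vector $\mathbf v$ is least for the remaining instance with base vector $\mathbf u$, and the induction hypothesis completes the run.

*Complexity.* Consider a block $B$ of rate $\beta$ with current load $\mathbf u$. Give each row $i\in B$ a supply $r_i$ and a zero-cost unit arc to each $j\in S_i$. Join column $j$ to a sink by $|B|$ unit arcs with the increasing costs

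$$(u_j+k\beta)^2-(u_j+(k-1)\beta)^2,\qquad k=1,\dots,|B|.$$

An integral minimum-cost flow performs Step 2. For a single row, linear-time selection performs it in $\mathcal O(n)$ operations. ∎

### C. Proof of Theorem 1

Part 1 follows from Theorem 2, with the rows grouped by rate, and Proposition 1.

For part 2, it suffices to treat Problem (1). Indeed, take $\mathbf c=\gamma\mathbf 1-\mathbf b$ with $\gamma$ large. The constraint in (2) is then redundant, and the attainable set is $\gamma\mathbf 1-\mathcal V$.

In each case below, we select three columns, relabeled $1,2,3$, and some *active* rows whose windows contain column 1. Set $r_k=1$ for active rows and $r_k=0$ otherwise. For $j>3$, set $b_j=M$, where $M>\max\{b_1,b_2,b_3\}+w(\underline m)$.

Assume that a least element $\mathbf v$ exists. Its matrix uses only the first three columns, since otherwise moving a one to column 1 would strictly lower the Euclidean norm. For any attainable $\mathbf z$ using only these columns, $\mathbf v\prec\mathbf z$ gives

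$$\max_{j\le3}v_j\le\max_{j\le3}z_j,\qquad \min_{j\le3}v_j\ge\min_{j\le3}z_j. \tag{4}$$

We display only the first three coordinates.

*Case 1: (C1) fails.* Choose $k\in L_i$ with $S_i\not\subseteq S_k$, and make $i$ and $k$ active. Choose distinct columns $1\in S_i\cap S_k$, $2\in S_k$, and $3\in S_i\setminus S_k$. Take

$$0<\varepsilon<\min\{w_k,(w_i-w_k)/2\},\qquad \mathbf b=[0,\ 2\varepsilon,\ \varepsilon]'.$$

Placing $i$ in column 1 and $k$ in column 2 gives $[w_i,\ w_k+2\varepsilon,\ \varepsilon]'$, whose maximum is $w_i$. By (4), row $i$ does not use column 3 in the matrix of $\mathbf v$. Row $k$ cannot use it, so $v_3=\varepsilon$.

Placing $k$ in column 1 and $i$ in column 3 gives $[w_k,\ 2\varepsilon,\ w_i+\varepsilon]'$. Its minimum exceeds $\varepsilon$, contradicting (4).

*Case 2: (C1) holds, but (C2) fails at row $i$.* List $L_i$ by nonincreasing rate, and let $P$ be the shortest initial segment with $W=w(P)\ge w_i$. Let $l$ be its last row, and put $\delta=W-w_i$. Since (C2) fails, $0<\delta<w_l$.

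Make $P\cup\{i\}$ active, and choose three columns of $S_i$. By (C1), they lie in every active window. Take

$$0<\varepsilon<\min\{\delta,w_l-\delta\},\qquad \mathbf b=[0,\ \delta,\ W-w_l+\varepsilon]'.$$

Placing $P$ in column 1 and $i$ in column 2 gives $[W,\ W,\ b_3]'$, whose maximum is $W$. Any active row would raise column 3 above $W$. Hence $v_3=b_3$ by (4).

Now place $i$ in column 1, $P\setminus\{l\}$ in column 2, and $l$ in column 3. This gives

$$[W-\delta,\ W-w_l+\delta,\ W+\varepsilon]'.$$

Its minimum exceeds $b_3$, contradicting (4). ∎

### D. Proof of Theorem 3

Throughout this subsection, the windows are full and the rates are nonincreasing. Put $d=1$ for part 1 and $d=2$ for part 2. Thus $d=2$ always comes with $\mathbf b=\mathbf 0$. We need one lemma for heavy rows and one for light rows.

**Lemma 4.** *If $A\in\mathcal A$ has at most $d$ ones in each column, then every row-by-row valley-filling output $A^*$ satisfies $\mathbf v(A^*)\prec\mathbf v(A)$.*

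*Proof.* We turn $A$ into $A^*$ without increasing its objective value under majorization. At stage $i$, the matrices agree in the rows before $i$. Let $\mathbf u$ be their common load after those rows, and let $T_j=\{k\ge i\mid a_{kj}=1\}$. We maintain the invariant

$$|T_j|\le d,\qquad\text{and}\qquad |T_j|=2\ \Rightarrow\ u_j=0.$$

It holds at stage 1. It passes from stage $i$ to stage $i+1$ once the $i$th rows agree.

If they differ, choose $p,q$ with $a_{ip}=a^*_{iq}=1$ and $a_{iq}=a^*_{ip}=0$. The greedy rule gives $u_p\ge u_q$. Write $\mathbf v=\mathbf v(A)$.

Suppose first that $u_p=u_q$ or $|T_q|\le1$. Exchange columns $p$ and $q$ in all rows $k\ge i$. If $u_p=u_q$, this only rearranges $\mathbf v$. If $|T_q|\le1$, it transfers $\delta=w(T_p)-w(T_q)\ge0$ from $p$ to $q$. Here $v_p-v_q=u_p-u_q+\delta\ge\delta$, so (F1) applies. The invariant is preserved, because $u_p=u_q=0$ whenever one of the two exchanged sets has size two.

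Otherwise $T_q=\{k,l\}$ with $k,l>i$, and $u_p>u_q=0$. Then $T_p=\{i\}$. Since $\mathbf b=\mathbf 0$, an earlier row uses column $p$, so $u_p\ge w_l$. Move the one of row $i$ to $q$ and the one of row $k$ from $q$ to $p$. This transfers $\delta=w_i-w_k\ge0$ from $p$ to $q$, and

$$v_p-v_q=\delta+u_p-w_l\ge\delta.$$

Again (F1) applies, and the sizes of all sets $T_j$ are unchanged.

Each operation removes two disagreements in row $i$, so the process ends at $A^*$. ∎

For a fixed $\omega>0$, define

$$\psi_s(x)=\begin{cases}x-s,&x>s+\omega,\\0,&x\le s+\omega,\end{cases}\qquad \Psi_s(\mathbf x)=\sum_j\psi_s(x_j).$$

Write $\mathbf x\lhd\hat{\mathbf x}$ if $\Psi_s(\mathbf x)\le G_s(\hat{\mathbf x})$ for all $s\in\mathbb R$. This relation is unaffected by rearranging either vector. Since $\Psi_s\le G_s$, it is implied by $\mathbf x\prec\hat{\mathbf x}$.

**Lemma 5.** *Suppose that $\mathbf x\lhd\hat{\mathbf x}$.*

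1. *For every $t\in\mathbb R$, we have $G_{t+(1-1/n)\omega}(\mathbf x)\le G_t(\hat{\mathbf x})$.*
2. *Let $0\le\lambda\le\omega$, $K\subseteq J\subseteq\underline n$, and $\hat K\subseteq\hat J\subseteq\underline n$, with $|J|=|\hat J|$. Assume that $x_j\le x_l$ for all $j\in J\setminus K$ and $l\notin J$, and that $\mathbf x+\lambda\mathbf 1_K\lhd\hat{\mathbf x}+\lambda\mathbf 1_{\hat K}$. Then $\mathbf x+\lambda\mathbf 1_J\lhd\hat{\mathbf x}+\lambda\mathbf 1_{\hat J}$.*

With $K=\hat K=\emptyset$, part 2 says that $\lhd$ is preserved when a row of rate at most $\omega$ is placed greedily on the left and arbitrarily on the right.

*Proof.* For part 1, put $s=t-\omega/n$. If no $x_j$ exceeds $s+\omega$, the left side is zero. Otherwise,

$$G_{s+\omega}(\mathbf x)\le\Psi_s(\mathbf x)-\omega\le G_s(\hat{\mathbf x})-\omega\le G_t(\hat{\mathbf x}).$$

For part 2, fix $s$. Suppose that some $l\notin J$ has $x_l\le s+\omega-\lambda$. Then $x_j+\lambda\le s+\omega$ for all $j\in J\setminus K$, so

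$$\Psi_s(\mathbf x+\lambda\mathbf 1_J)=\Psi_s(\mathbf x+\lambda\mathbf 1_K)\le G_s(\hat{\mathbf x}+\lambda\mathbf 1_{\hat K})\le G_s(\hat{\mathbf x}+\lambda\mathbf 1_{\hat J}).$$

Otherwise every $l\notin J$ has $x_l>s+\omega-\lambda\ge s$, and hence

$$\psi_s(x_l)\le x_l-s=\psi_{s-\lambda}(x_l)-\lambda.$$

For $j\in J$, we have $\psi_s(x_j+\lambda)=\psi_{s-\lambda}(x_j)$. Summing gives

$$\begin{aligned}\Psi_s(\mathbf x+\lambda\mathbf 1_J)&\le\Psi_{s-\lambda}(\mathbf x)-(n-|J|)\lambda\\&\le G_{s-\lambda}(\hat{\mathbf x})-(n-|\hat J|)\lambda\\&\le G_s(\hat{\mathbf x}+\lambda\mathbf 1_{\hat J}).\end{aligned}$$

The last step uses $(\xi+\lambda)^+-\lambda\le\xi^+$ in each coordinate outside $\hat J$. ∎

**Proof of part 3.** Take $\omega=w_1$. Starting from $\mathbf b\lhd\mathbf b$, apply Lemma 5(2) to each row to obtain $\mathbf y\lhd\mathbf z$. For each $k$, Lemma 5(1) at $t=z_{[k]}$ and (F3) give the required inequality for the $k$ largest elements.

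**Proof of parts 1 and 2.** Put $\alpha=1+\frac{1-1/n}{d+1}$. We prove the stronger statement

$$G_{\alpha t}(\mathbf y)\le G_t(\mathbf z)\qquad\text{for all }t\ge0. \tag{5}$$

By (F3), taking $t=z_{[k]}$ in (5) gives

$$\sum_{j\le k}y_{[j]}\le\sum_{j\le k}z_{[j]}+(\alpha-1)k\,z_{[k]}\le\alpha\sum_{j\le k}z_{[j]},$$

as required.

For $t=0$, both sides of (5) equal the total load. Fix $t>0$, set $\omega=t/(d+1)$, and let $\mathbf z=\mathbf v(A)$. Call a row, and each of its ones, *heavy* if its rate exceeds $\omega$. A column with at least $d+1$ heavy ones has load at least $t$. We may modify $A$ in any way that does not increase $G_t(\mathbf z)$.

*Step 1: Balance the numbers of heavy ones.* Suppose that column $p$ has at least $d+2$ heavy ones and column $q$ has at most $d$. Some heavy row uses $p$ but not $q$. Move its one from $p$ to $q$. The load of $p$ stays at least $t$, so $G_t(\mathbf z)$ does not increase.

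The sum of the squared numbers of heavy ones per column decreases, so this process ends. Then either every column has at least $d+1$ heavy ones, or every column has at most $d+1$.

*Step 2: Mark some heavy ones.* In the first case, mark all heavy ones and set $\kappa=0$.

In the second case, mark the heavy one with the largest row index in each column that has exactly $d+1$ heavy ones. Suppose that there is a marked one at $(i,p)$ and an unmarked heavy one at $(k,q)$, with $i<k$. Column $p$ has $d+1$ heavy ones in the rows up to $i$, and it has a zero in row $k$. Column $q$ has at most $d-1$ heavy ones before row $k$. Hence some heavy row $l\le i$ uses $p$ but not $q$.

Move the one of row $l$ from $p$ to $q$, move the one of row $k$ from $q$ to $p$, and update the marks. This transfers $w_l-w_k\ge0$ from $p$ to $q$. All counts of heavy ones are unchanged, so the load of $p$ stays at least $t$ and $G_t(\mathbf z)$ does not increase. The mark in column $p$ moves from row $i$ to row $k$. A mark in column $q$, if present, lies after row $k$ and stays in place.

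The sum of the row indices of the marks increases, so this process also ends. Let $\kappa$ be the last row containing an unmarked heavy one, or $0$ if there is none.

In both cases, we now have the following properties.

- **(a)** All ones in rows $i<\kappa$ are heavy and unmarked.
- **(b)** All heavy ones in rows $i>\kappa$ are marked.
- **(c)** Each column has at most $d$ unmarked heavy ones.
- **(d)** Each column with a mark has at least $d+1$ heavy ones.

*Step 3: Shrink the marked entries.* Let $\mathbf g_i=w_i\mathbf a_{i\bullet}'$, and obtain $\tilde{\mathbf g}_i$ by lowering its marked entries to $\omega$. Put

$$\Delta=\sum_i\|\mathbf g_i-\tilde{\mathbf g}_i\|_1,\qquad \tilde{\mathbf z}=\mathbf b+\sum_i\tilde{\mathbf g}_i.$$

By (d), every altered column still has load at least $(d+1)\omega=t$. Therefore

$$G_t(\tilde{\mathbf z})=G_t(\mathbf z)-\Delta. \tag{6}$$

Define $F_{\mathbf g}(\mathbf x)=(\mathbf x^\downarrow+\mathbf g^\uparrow)^\downarrow$. However ties are broken, $\mathbf y^\downarrow=F_{\mathbf g_m}\circ\dots\circ F_{\mathbf g_1}(\mathbf b)$. Define $\tilde{\mathbf y}$ in the same way from $\tilde{\mathbf g}_1,\dots,\tilde{\mathbf g}_m$. By (F4),

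$$\|F_{\mathbf g}(\mathbf x)-F_{\tilde{\mathbf g}}(\tilde{\mathbf x})\|_1\le\|\mathbf x-\tilde{\mathbf x}\|_1+\|\mathbf g-\tilde{\mathbf g}\|_1.$$

Thus $\|\mathbf y^\downarrow-\tilde{\mathbf y}\|_1\le\Delta$, and so

$$G_{\alpha t}(\mathbf y)\le G_{\alpha t}(\tilde{\mathbf y})+\Delta. \tag{7}$$

*Step 4: Show that $\tilde{\mathbf y}\lhd\tilde{\mathbf z}$.* We first prove the relation for the two partial loads after row $\kappa$. If $\kappa=0$, it reads $\mathbf b\lhd\mathbf b$.

Let $\kappa\ge1$. By (a), the rows before $\kappa$ are not shrunk. Let $\mathbf u$ and $\hat{\mathbf u}$ be the loads after these rows under valley filling and under $A$, respectively. Let $\hat J$ be the support of row $\kappa$ of $A$, and let $\hat K$ be its unmarked part. Choose $K\subseteq J$ to index $|\hat K|$ and $|\hat J|$ smallest elements of $\mathbf u$, respectively.

Apply Lemma 4 to the first $\kappa-1$ rows followed by one row with row sum $|\hat K|$ and rate $\mu$. By (a) and (c), it gives

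$$\mathbf u+\mu\mathbf 1_K\prec\hat{\mathbf u}+\mu\mathbf 1_{\hat K}\qquad\text{for }\mu\in\{w_\kappa-\omega,\ w_\kappa\}.$$

Hence Lemma 5(2) applies with

$$\mathbf x=\mathbf u+(w_\kappa-\omega)\mathbf 1_K,\qquad \hat{\mathbf x}=\hat{\mathbf u}+(w_\kappa-\omega)\mathbf 1_{\hat K},\qquad \lambda=\omega.$$

The vector $\mathbf x+\omega\mathbf 1_J$ is a rearrangement of $F_{\tilde{\mathbf g}_\kappa}(\mathbf u)$, and $\hat{\mathbf x}+\omega\mathbf 1_{\hat J}=\hat{\mathbf u}+\tilde{\mathbf g}_\kappa$. So the relation holds after row $\kappa$.

By (b), every later row satisfies $\tilde{\mathbf g}_i=\min\{w_i,\omega\}\,\mathbf a_{i\bullet}'$. Lemma 5(2), with $K=\hat K=\emptyset$, carries the relation through these rows. Thus $\tilde{\mathbf y}\lhd\tilde{\mathbf z}$.

Finally, $\alpha t=t+(1-1/n)\omega$, so Lemma 5(1) gives $G_{\alpha t}(\tilde{\mathbf y})\le G_t(\tilde{\mathbf z})$. Together with (6) and (7), this proves (5).

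**Tightness.** The classical LPT examples [9], [10], with $\mathbf r=\mathbf 1$, suffice.

For part 1, take $\mathbf b=[0~1~\cdots~n-1]'$ and the rates $2n-1,\dots,n+1,n,n$. Valley filling levels all columns at $2n-1$ and then reaches $3n-1$. The flat profile $2n\mathbf 1$ is attainable: put the two rates $n$ on base load $0$, and put rate $2n-j$ on base load $j\ge1$.

For part 2, take two rows of each rate $2n-1,\dots,n+1$ and three rows of rate $n$. Valley filling levels all columns at $3n-1$ and then reaches $4n-1$. The flat profile $3n\mathbf 1$ is attainable: pair $n+j$ with $2n-j$ for $1\le j<n$, and put the three rates $n$ together. ∎
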